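# A DIRECT PROOF OF OPTIMALITY CONDITIONS AND DUALITY FOR MULTIOBJECTIVE CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions for efficiency in a multiobjective control problem with piecewise continuous controls are derived by one separation argument, without a single objective multiplier rule. The Fritz John theorem of Gulati, Husain and Ahmed is false as stated. It is proved here with measures as multipliers of the inequality constraints, and with piecewise continuous multipliers when the control gradients of the active constraints are linearly independent. Their Kuhn-Tucker theorem is obtained as stated, under their normality assumption. Their Wolfe type converse duality theorem is proved by an orthogonal projection, for a Hessian that is definite with one sign throughout, and without their closed range hypothesis. The proper efficiency assertion of their Wolfe type strong duality theorem is disproved.

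2020 *Mathematics Subject Classification.* 90C46, 90C29, 49K15.

*Key words and phrases.* Efficiency, multiobjective control problems, Fritz John conditions, Kuhn-Tucker conditions, converse duality.

## 1. Introduction

The main results of Gulati, Husain and Ahmed [6] are Fritz John and Kuhn-Tucker type conditions for a multiobjective control problem, on which they base a duality theory. They turn all objectives but one into constraints and invoke a theorem of Chandra, Craven and Husain [2]. Hayek and Yilmaz [7] make a similar reduction for problems with terminal constraints. Adly and Kien [1] treat mixed constraints directly, by Ljusternik's theorem and a representation of functionals on $L^\infty$. For one objective and a nonregular constraint, Dmitruk and Osmolovskii [3] obtain measure multipliers by approximate separation and the biting lemma. The last two papers allow measurable controls.

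For the piecewise continuous controls of [6], much less is needed. Once the break points are fixed, the objectives and active constraints form one compact index set, and the multipliers form one measure on it. We use only the finite dimensional implicit function theorem, the Hahn-Banach and Riesz theorems, and basic facts about integrals and differential equations. The separation scheme is that of Dubovitskii and Milyutin [4], and measure multipliers for continuous constraints are classical [9]. Our treatment of break points is the elementary case of the closure in measure used in [3]. The linear independence condition is also classical [8].

The Fritz John theorem [6, Theorem 3.2] cannot be proved at its stated strength, because it is false (Example 3.1). We prove a measure version with no constraint qualification, and recover the stated conclusion under explicit regularity assumptions. The Kuhn-Tucker theorem [6, Theorem 3.4] holds as stated. Its normality assumption already supplies multipliers, so we also give a version that does not presuppose any. Section 4 contains a direct proof of the converse duality theorem, whose proof in [6] rests on the Fritz John theorem. The Mond-Weir dual is not considered.

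## 2. Preliminaries and the multiobjective control problem

Let $I=[a,b]$. Let $f,g,h$ be $C^2$ functions of $(t,x,u)\in I\times\mathbb R^n\times\mathbb R^r$ with values in $\mathbb R^p,\mathbb R^m,\mathbb R^n$. We write $w=(x,u)$ and denote Jacobian matrices by subscripts. Multipliers are row vectors, $e=(1,\dots,1)^T$, and vector inequalities are componentwise.

Controls are piecewise continuous, with finite one-sided limits. Piecewise smooth means piecewise $C^1$. States $x$ and adjoint functions $z$ are continuous and piecewise smooth, except for $z$ in Theorem 3.1(a). At a break point, a pointwise condition is imposed on both one-sided limits.

Given finitely many piecewise continuous functions, we cut $I$ at their break points and let $T$ be the *disjoint union* of the resulting closed intervals. Then $T$ is compact and the functions are continuous on $T$.

**Primal (CP):** Minimize $J(x,u)=\int_a^b f(t,x,u)\,dt$ subject to

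$$x(a)=\alpha,\quad x(b)=\beta, \tag{1}$$

$$\dot x=h(t,x,u),\quad t\in I, \tag{2}$$

$$g(t,x,u)\ge0,\quad t\in I. \tag{3}$$

The feasible set is denoted by $K$.

**Definition 2.1** ([5]). A feasible point is *efficient* if no feasible point improves one objective without worsening another. It is *weakly efficient* if none strictly improves all objectives. An efficient point is *properly efficient* if, for some $M>0$, every feasible gain in one objective is at most $M$ times the accompanying loss in some other objective.

We use [5, Theorem 1]: a minimizer of $\lambda J$ on $K$, with $\lambda>0$, is properly efficient.

**Definition 2.2** ([11]). A functional $\Theta=\int_a^b\theta(t,x,\dot x,u)\,dt$ is *invex* at $(x,u)$ with respect to $\chi,\psi$ if, for all $(\bar x,\bar u)$,

$$\Theta(\bar x,\bar u)-\Theta(x,u)\ge\int_a^b(\theta_x\chi+\theta_{\dot x}\dot\chi+\theta_u\psi)\,dt .$$

The derivatives are taken along $(x,u)$. The functions $\chi,\psi$ depend on both pairs, and $\chi$ is continuous, piecewise smooth and zero wherever $\bar x(t)=x(t)$.

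## 3. Necessary optimality conditions

Fix $(x^0,u^0)\in K$, form $T$ from $u^0$, and evaluate all data along this pair. The conditions of [6] are

$$\lambda f_x-zh_x-yg_x=\dot z,\quad t\in I, \tag{4}$$

$$\lambda f_u-zh_u-yg_u=0,\quad t\in I, \tag{5}$$

$$\lambda\ge0,\quad y\ge0,\quad yg=0,\quad t\in I. \tag{6}$$

For $v\in C(T,\mathbb R^r)$, let $\xi_v$ solve $\dot\xi=h_x\xi+h_uv$, $\xi(a)=0$. Put $w_v=(\xi_v,v)$ and $Ev=\xi_v(b)$. On the compact set

$$S=\{1,\dots,p\}\ \sqcup\ \{(t,j):t\in T,\ g^j(t)=0\}$$

define a continuous function $\Lambda v$, linear in $v$, by

$$(\Lambda v)(i)=-\int_a^b f^i_ww_v\,dt,\qquad (\Lambda v)(t,j)=g^j_w(t)\,w_v(t).$$

We shall refer to two regularity conditions.

**(R1)** At each $t\in T$, the rows $g^j_u(t)$ with $g^j(t)=0$ are linearly independent.

**(R2)** The control $u^0$ is piecewise smooth, and the set of active indices changes only finitely many times.

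**Theorem 3.1** (Fritz John type necessary conditions). *Let $(x^0,u^0)$ be weakly efficient for (CP).*

(a) *There are $\lambda\ge0$, finite measures $\mu^j\ge0$ on $T$ carried by $\{g^j=0\}$, and a bounded Borel function $z$, such that $(\lambda,\mu,z(b))\ne0$ and*

$$z(t)=z(b)-\int_{(t,b]}\big[(\lambda f_x-zh_x)\,ds-d\mu\,g_x\big],\quad t\in I, \tag{7}$$

$$d\mu\,g_u=(\lambda f_u-zh_u)\,dt\quad\text{on }T. \tag{8}$$

*Here $(t,b]$ means the part of $T$ lying over that interval.*

(b) *Under (R1), $d\mu=y\,dt$ with $y$ piecewise continuous, and $z$ is continuous and piecewise smooth. Conditions (4)–(6) hold, and $(\lambda,z(t))\neq0$ for every $t$. Under (R1) and (R2), $y$ is piecewise smooth.*

**Proof.** (a) *Step 1. If $E$ is onto, no $v\in\ker E$ has $\Lambda v>0$ on $S$.*

Suppose that $v$ does. Choose $v_1,\dots,v_n$ so that $Ev_1,\dots,Ev_n$ are the unit vectors. For small $(\varepsilon,s)\in\mathbb R\times\mathbb R^n$, solve (2) from $x(a)=\alpha$ with the control $u^0+\varepsilon v+\sum s_kv_k$. The solution is $C^1$ in $(\varepsilon,s)$. At the origin, $x(b)$ has derivative $0$ in $\varepsilon$ and the identity in $s$. The implicit function theorem therefore gives $s=o(\varepsilon)$ with $x(b)=\beta$. The resulting pair satisfies

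$$(x_\varepsilon,u_\varepsilon)=(x^0,u^0)+\varepsilon w_v+o(\varepsilon)\quad\text{uniformly on }T.$$

Since $g^j>0$ on the compact set where $g^j_ww_v\le0$, there are $k,\delta>0$ with $kg^j+g^j_ww_v\ge\delta$ on $T$ for all $j$. For small $\varepsilon\in(0,1/k)$ it follows that

$$g^j(t,x_\varepsilon,u_\varepsilon)\ge\varepsilon\delta+o(\varepsilon)>0,\qquad J^i(x_\varepsilon,u_\varepsilon)-J^i(x^0,u^0)=-\varepsilon(\Lambda v)(i)+o(\varepsilon)<0 .$$

This contradicts weak efficiency.

*Step 2. Separation.* We find $(\lambda,\mu,c)\ne0$, with $\lambda,\mu$ as in the statement and $c\in\mathbb R^n$, such that the vector measure $d\nu=\lambda f_w\,dt-d\mu\,g_w$ satisfies

$$\int_T d\nu\,w_v=c\,Ev\quad\text{for all }v. \tag{9}$$

If $E$ is not onto, take $\lambda=0$, $\mu=0$, and $c\ne0$ annihilating its range.

If $E$ is onto, the subspace $\Lambda(\ker E)$ of $C(S)$ misses the open convex cone of strictly positive functions. By the Hahn-Banach and Riesz theorems, it is annihilated by a nonzero nonnegative measure on $S$. Let $\lambda^i$ be the mass at $i$, and let $\mu^j$ be the part on the points $(t,j)$. The left side of (9) then vanishes on $\ker E$, so it factors through $E$.

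*Step 3. The adjoint function.* Equation (7) with $z(b)=c$ is a linear Volterra equation. Successive approximation gives a bounded Borel solution $z$. Write $\nu=(\nu_x,\nu_u)$. By (7), the measure $d\nu_x-zh_x\,dt$ has mass $c-z(t)$ on $(t,b]$. Since $\xi_v(s)=\int_a^s\dot\xi_v\,dt$, Fubini's theorem gives

$$\int_T(d\nu_x-zh_x\,dt)\,\xi_v=\int_a^b(c-z)\dot\xi_v\,dt=c\,Ev-\int_a^b z(h_x\xi_v+h_uv)\,dt .$$

Subtracting this from (9) leaves $\int_Td\nu_u\,v=\int_a^bzh_uv\,dt$ for all $v$. This is (8).

(b) Put $\varphi=\lambda f_u-zh_u$ and $|\eta|=\sum|\eta^j|$. On the compact set of pairs $(t,\eta)$ with $\eta\ge0$, $|\eta|=1$ and $\eta g(t)=0$, the vector $\eta g_u(t)$ does not vanish, by (R1). Hence there is $\kappa$ such that

$$|\eta|\le\kappa\,|\eta g_u(t)|\quad\text{whenever }\eta\ge0,\ \eta g(t)=0. \tag{10}$$

Apply (10) to the density of $\mu$ with respect to $\sigma=\sum\mu^j$, and take total variations in (8). This gives $d\sigma\le\kappa|\varphi|\,dt$. Thus $d\mu=y\,dt$ with $y$ bounded. By (7), $z$ is continuous, so $\varphi$ is continuous on $T$.

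The set

$$\Gamma=\{(t,\eta):\ \eta\ge0,\ \eta g(t)=0,\ \eta g_u(t)=\varphi(t)\}$$

is compact by (10). Its projection to $T$ is one-to-one by (R1). The image is closed and of full measure, since $(t,y(t))\in\Gamma$ almost everywhere, so it is all of $T$. Hence $\Gamma$ is the graph of a continuous function on $T$, which we take as $y$. Now (4)–(6) hold everywhere and $z$ is piecewise smooth.

If $\lambda=0$, then (4) and (10) give $|\dot z|\le\mathrm{const}\,|z|$. By Gronwall's inequality, a zero of $z$ would force $z\equiv0$ and then $y\equiv0$, contrary to (a).

Finally, consider an interval on which $u^0$ is $C^1$ and the active set is constant. Let $G$ consist of the active rows of $g_u$. These indices are also active at the ends, so $G$ has full rank there too. The active components of $y$ equal $\varphi G^T(GG^T)^{-1}$, which is $C^1$, and the others vanish. □

Theorem 3.2 of [6] assumes only efficiency and surjectivity of the linearized state operator $Q'(\xi,v)=\dot\xi-h_x\xi-h_uv$. It asserts (4)–(6) with piecewise smooth $z,y$ and with $(\lambda,z(t),y(t))\ne0$ for all $t$. The following examples show that neither (R1) nor (R2) can simply be omitted.

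**Example 3.1.** Let $I=[0,1]$, $n=m=1$, $r=2$, $\alpha=\beta=0$ and $h=u_1$. Then $Q'(\xi,v)=\dot\xi-v_1$ is onto, and (5) forces $z=0$.

(i) Let $f^i=u_2$ for all $i$, and $g=tu_2$. The zero pair minimizes every objective, and (5) gives $\lambda e=t\,y(t)$. If $y$ is bounded, then $\lambda=0$ and $y=0$ on $(0,1]$. Thus [6, Theorem 3.2] is false. Taking $p=1$ also refutes the single objective theorem in the form quoted in [6, Theorem 3.1]. In Theorem 3.1(a) above, one may take $\lambda=0$, $z=0$ and the unit mass at $0$ for $\mu$.

(ii) Let $q(t)=t^5\sin(1/t)$, $q(0)=0$, which is $C^2$. Let $f^i=\frac12(u_2-q)^2$ for all $i$, and $g=u_2$. The pair $x^0=0$, $u^0=(0,\max(q,0))$ minimizes every objective and satisfies (R1). By (5), $y=(\lambda e)\max(-q,0)$. So for every nonzero multiplier, $y$ has infinitely many corners.

In [6], the pair $(x^0,u^0)$ is called *normal* if, for each $i$, the Fritz John conditions for minimizing $J^i$ on $K$ subject to $J^k\le J^k(x^0,u^0)$, $k\ne i$, hold with coefficient $1$ on $J^i$. The added constraints are active. Normality therefore says exactly that, for each $i$, the system (4)–(6) has a piecewise smooth solution with $\lambda^i=1$.

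**Theorem 3.2** (Kuhn-Tucker type necessary conditions). *Let $(x^0,u^0)\in K$. Conditions (4)–(6) have a solution with $\lambda>0$, $\lambda e=1$ in each of the following cases.*

(a) *The pair is normal. Then $z$ and $y$ are piecewise smooth.*

(b) *The pair is weakly efficient, (R1) holds, $E$ is onto, and for each $i$ some $v\in\ker E$ has $\Lambda v>0$ on $S\setminus\{i\}$. Then $z$ is piecewise smooth and $y$ is piecewise continuous. Under (R2), $y$ is also piecewise smooth.*

**Proof.** (a) The solutions of (4)–(6) form a convex cone. Add the $p$ given solutions and divide by the resulting $\lambda e$.

(b) Take the multipliers constructed for Theorem 3.1. If $\lambda^i=0$, the nonzero measure of Step 2 is carried by $S\setminus\{i\}$. It then cannot annihilate the given $\Lambda v$. Hence $\lambda>0$, and we divide by $\lambda e$. □

Part (a) contains [6, Theorem 3.4]. The addition of multipliers is the argument of [6], and it needs neither efficiency nor surjectivity of $Q'$. The hypothesis in (b) is of Mangasarian-Fromovitz type.

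## 4. Wolfe type duality

Put $L=\lambda f-zh-yg$. The dual of [6], with $y$ piecewise smooth, is as follows.

**Wolfe Dual (WCD):** Maximize $D=\int_a^b\big[f-\{z(h-\dot x)+yg\}e\big]\,dt$ subject to (1) and

$$L_x=\dot z,\quad L_u=0,\quad y\ge0,\quad \lambda>0,\quad\lambda e=1 .$$

Its feasible set is denoted by $F$. A point $(x,u,z,y,\lambda)\in F$ satisfies *the invexity hypothesis* if $\int\lambda f\,dt$, $-\int z(h-\dot x)\,dt$ and $-\int yg\,dt$ are invex at $(x,u)$ with respect to the same $\chi,\psi$. The next two proofs are the usual ones, as in [6, 11].

**Theorem 4.1** (Weak duality). *If $(x,u,z,y,\lambda)\in F$ satisfies the invexity hypothesis and has value $D$, then $\lambda J(\bar x,\bar u)\ge\lambda D$ for all $(\bar x,\bar u)\in K$.*

**Proof.** The sum of the three functionals is $\Theta=\int_a^b(L+z\dot x)\,dt$. Since $\chi(a)=\chi(b)=0$,

$$\lambda J(\bar x,\bar u)-\lambda D\ge\Theta(\bar x,\bar u)-\Theta(x,u)\ge\int_a^b(\dot z\chi+z\dot\chi)\,dt=0.\qquad\square$$

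**Theorem 4.2** (Strong duality). *A normal pair $(x^0,u^0)\in K$ extends to a point of $F$ with $D=J(x^0,u^0)$. If the invexity hypothesis holds throughout $F$, this point is efficient for (WCD).*

**Proof.** Theorem 3.2(a) gives the point, and (2) and (6) give the equality of values. A dominating point of $F$, with value $\bar D$ and weight $\bar\lambda>0$, would satisfy $\bar\lambda\bar D>\bar\lambda J(x^0,u^0)$. This contradicts Theorem 4.1. □

Theorem 4.2 of [6] also asserts that the dual point is properly efficient when the primal one is and $Q'$ is onto. This is false.

**Example 4.1.** Let $I=[0,1]$, $n=1$, $\alpha=\beta=0$, and

$$h=u_3,\qquad f=(u_1,u_2),\qquad g=(u_1+1,\ u_2+1,\ u_1+u_2).$$

The zero pair minimizes $J^1+J^2$, so it is properly efficient. It is normal, with $\lambda=(1,1)$, $y=(0,0,1)$, $z=0$. The operator $Q'$ is onto, and the invexity hypothesis holds because the data are affine. For $R>2$, the point

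$$x=0,\quad u=(R,0,0),\quad z=0,\quad\lambda=(1/R,\,1-1/R),\quad y=(\lambda,0)$$

lies in $F$ and has $D=(R-2,-2)$. Letting $R\to\infty$ shows that no dual point of value $(0,0)$ is properly efficient.

Hessian conditions are classical in converse duality [10, Chapter 8]. In [6], definiteness is used to eliminate multipliers of the dual problem. Here it supplies a scalar product, with which we construct an improving direction.

**Theorem 4.3** (Converse duality). *Let $(x,u,z,y,\lambda)$ be weakly efficient for (WCD). Suppose that $A=L_{ww}$ is positive definite for all $t$, or negative definite for all $t$, one-sided limits included. Then $(x,u)\in K$ and $D=J(x,u)$. If the invexity hypothesis holds at this point, then $(x,u)$ is properly efficient for (CP).*

**Proof.** Form $T$ from the given point. Let $\zeta:I\to\mathbb R^n$ be smooth, and let $\eta$ be either a smooth nonnegative function or $-y$. We claim that

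$$\Delta=\int_a^b\{\zeta(h-\dot x)+\eta g\}\,dt\ge0. \tag{11}$$

Regard $\zeta,\eta$ as variations of $z,y$. Let $\omega=(\xi,v)$ be a variation of $(x,u)$, and let $\pi$, with $\pi e=0$, be a variation of $\lambda$. The linearization of $L_w=(\dot z,0)$ is

$$\omega^TA+\pi f_w=B,\qquad B=(\dot\zeta,0)+\zeta h_w+\eta g_w. \tag{12}$$

If $\xi$ is smooth and zero at $a$ and $b$, then $\int z\dot\xi\,dt=-\int L_w\omega\,dt$. The corresponding derivative of $D^i$ is therefore

$$\delta^i=\int_a^b(f^i-\lambda f)_w\,\omega\,dt-\int_a^b\{\zeta(h-\dot x)+\eta g\}\,dt. \tag{13}$$

*Projection.* With the appropriate sign, $\pm\int_a^b\phi_1A^{-1}\phi_2^T\,dt$ is a scalar product on $C(T,\mathbb R^{n+r})$. Choose $\pi$, with $\pi e=0$, so that $\pi f_w$ is the orthogonal projection of $B$ onto the finite dimensional space $\{\rho f_w:\rho e=0\}$. Define $\omega$ by (12). Each $(f^i-\lambda f)_w$ belongs to this space, so the first integral in (13) vanishes. Thus (13) equals $-\Delta$ for every $i$. Suppose that $\Delta<0$, so that all $\delta^i>0$.

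*Smoothing.* Keep $\pi$, $\eta$ and $\zeta(a)$ fixed. Since $L_{uu}$ is invertible, the $u$-part of (12) expresses $v$ affinely in terms of $\xi$ and $\zeta$. The $x$-part then becomes a linear differential equation for $\zeta$. By Gronwall's inequality, $v$ and $\zeta$ depend continuously on $\xi$ in the $L^1$ norm, and so does (13). We may therefore replace $\xi$ by a smooth function vanishing at $a$ and $b$, recompute $v$ and $\zeta$, and still have all $\delta^i>0$.

*A feasible curve.* Put $x_\varepsilon=x+\varepsilon\xi$, $y_\varepsilon=y+\varepsilon\eta$ and $\lambda_\varepsilon=\lambda+\varepsilon\pi$. Near the given point, the implicit function theorem solves $L_u=0$ for the control in terms of $(t,z,\varepsilon)$, uniformly on the compact set $T$. Insert this control in $\dot z=L_x$ and solve from the initial value $z(a)+\varepsilon\zeta(a)$. For small $\varepsilon>0$ we obtain points of $F$. Their derivative at $\varepsilon=0$ satisfies (12), so by uniqueness it is the variation constructed above. Every $D^i$ thus increases strictly, contradicting weak efficiency. This proves (11).

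Taking $\eta=0$ and arbitrary $\zeta$ in (11) gives $\dot x=h$. Taking $\zeta=0$ and $\eta\ge0$ gives $g\ge0$. Taking $\zeta=0$ and $\eta=-y$ then gives $yg=0$. Hence $(x,u)\in K$ and $D=J(x,u)$. Under the invexity hypothesis, Theorem 4.1 shows that $(x,u)$ minimizes $\lambda J$ on $K$, so it is properly efficient. □

This proves [6, Theorem 4.3], with its hypothesis (H2) read as one sign on all of $I$. The closed range hypothesis (H1) is not needed, and weak efficiency replaces proper efficiency in the assumption.

## 5. Free boundary conditions

Let (CPF) denote (CP) without (1).

**Theorem 5.1.** *At a weakly efficient solution of (CPF) satisfying (R1), conditions (4)–(6) hold with $\lambda\ne0$, $y$ piecewise continuous, $z$ piecewise smooth and $z(a)=z(b)=0$.*

**Proof.** In the proof of Theorem 3.1, take the pairs $(\xi(a),v)$ as variations. Step 1 needs no endpoint correction, and Step 2 gives $(\lambda,\mu)\ne0$ with $c=0$. The variations with $\xi(a)=0$ give (7) and (8), so the proof of part (b) applies. Since $z(b)=0$, we have $\lambda\ne0$. For variations with $v=0$, equations (9) and (4) give

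$$0=\int_a^b(\dot z+zh_x)\xi\,dt=z(b)\xi(b)-z(a)\xi(a).$$

As $\xi(a)$ is arbitrary, $z(a)=0$. □
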